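# The Price of Decorrelating Variable Importance With Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

> *Decorrelated LOCO measures variable importance in a way that does not depend on the correlation between covariates, but it is hard to estimate. We ask whether a better definition could avoid this. We consider all parameters that are free of correlation bias and agree with decorrelated LOCO on the varying coefficient model. For Gaussian covariates and Hölder regression functions with smoothness above half the dimension, we find the best rate, up to logarithmic factors, over all such parameters and all estimators. For two covariates with correlation in $[-r,r]$, the rate is $n^{-\min(1/2,\,1-r^2)}$, so the variance inflation factor of linear regression reappears in the exponent. For correlation in $[0,r]$, the rate is $n^{-1/2}$ for every $r<1$. In both cases decorrelated LOCO itself has error at least $n^{-(1-r)}$, up to logarithms. We construct a parameter that attains the best rate, and we find how much is gained by tolerating a given amount of correlation bias.*

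## 1 Introduction

Suppose we observe $n$ independent copies of $(X,Z,Y)$ with
$$Y=\mu(X,Z)+\epsilon,\qquad X\in\mathbb R^g,\quad Z\in\mathbb R^h,\quad d=g+h,$$
and we want to measure the importance of $X$. The LOCO parameter $\psi_L=\mathbb E\,{\rm Var}[\mu(X,Z)\mid Z]$ changes with the dependence between $X$ and $Z$, even when $\mu$ is held fixed. Verdinelli and Wasserman (2021), henceforth VW, call this *correlation bias*. They remove it by evaluating LOCO under the product of the marginals:
$$\psi_0=\int {\rm Var}[\mu(X,z)]\,p(z)\,dz .$$
They find $\psi_0$ hard to estimate and so turn to the varying coefficient model
$$\mu(x,z)=\beta(z)^Tx+f(z). \tag{1}$$
They compare the loss of precision to linear regression, where a correlation $\rho$ leaves a coefficient unchanged but multiplies the variance of its estimate by $1/(1-\rho^2)$.

Many correlation-free parameters coincide with $\psi_0$ on model (1), and $\psi_0$ need not be the easiest to estimate. In this paper we minimize the risk over the parameter as well as the estimator. For Gaussian covariates and Hölder smoothness $s>d/2$, the answer depends on one number $\Lambda\ge1$, computed from the range of correlations to be accommodated.

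1. A correlation-free extension of $\psi_0$ from model (1) can be estimated at rate $n^{-1/2}$ if and only if $\Lambda<2$. Otherwise the best rate is $n^{-1/\Lambda}$, up to logarithms.
2. An explicit parameter $\psi_*$ attains this rate. It is polynomially easier to estimate than $\psi_0$ whenever the range includes a canonical correlation above $1/2$.
3. If $\Lambda\ge2$ and correlation bias $b\in[n^{-1/\Lambda},1]$ is allowed, the best rate is $n^{-1/2}b^{1-\Lambda/2}$, up to logarithms.

For scalar $X$ and $Z$ with correlation in $[\rho_1,\rho_2]$, the condition $\Lambda<2$ reads
$$\arcsin\rho_2-\arcsin\rho_1<\pi/2 .$$
Thus one can decorrelate at the parametric rate across any angle smaller than a right angle, and no further.

**Related Work.** LOCO is studied in Lei et al. (2018) and Williamson et al. (2021). The closest work to ours is Verdinelli and Wasserman (2023). They propose freedom from correlation as an axiom and argue informally that every such parameter requires extrapolation. Our lower bounds make this precise, and our construction shows when the extrapolation costs nothing in rate. Extrapolation by permutation methods is examined in Hooker, Mentch and Zhou (2021) and Borgonovo et al. (2026).

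Khan and Tamer (2010) and Mou et al. (2023) give rates under weak overlap for a *fixed* functional. The idea of choosing an estimand for precision comes from Crump et al. (2009), and was extended to continuous exposures by Hines, Diaz-Ordaz and Vansteelandt (2023). Vansteelandt and Dukes (2022) design nonparametric extensions of model parameters. The estimands these authors recommend depend on the law of $X$ given $Z$, which is what decorrelation forbids. We know of no earlier rate that is optimal over all correlation-free parameters. We borrow two tools: the modulus of continuity argument of Donoho and Liu (1991), and the use of two independent undersmoothed fits from Newey and Robins (2018).

**Paper Outline.** Section 2 sets up the problem. Section 3 gives the lower bound, the new parameter and its estimator. Section 4 has examples. Section 5 considers other parameters and a weaker requirement than agreement on (1). Section 6 concludes. Proofs are collected in the appendix.

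## 2 Issues With Decorrelation

Unless stated otherwise, $\epsilon\sim N(0,1)$ is independent of $W=(X,Z)$, and
$$W\sim P_R=N(0,\Sigma_R),\qquad \Sigma_R=\begin{pmatrix}I&R\\R^T&I\end{pmatrix},\qquad R\in\mathcal C .$$
Here $\mathcal C$ is a nonempty compact set of $g\times h$ matrices. Its largest canonical correlation is $r=\max_{R\in\mathcal C}\|R\|_{\rm op}$, and we assume $r<1$. All the $P_R$ have the same marginals. We write $p_R$ for the density and $\|\cdot\|_R$ for the $L^2(P_R)$ norm.

Fix $s,L>0$ and an integer $k\ge1$. Let $\mathcal H$ be the set of $\mu$ whose Hölder $C^s$ norm on the unit ball around $w$ is at most $L(1+|w|)^k$, for every $w$. This norm bounds the derivatives of order at most $\lceil s\rceil-1$, and the Hölder constants of the highest ones with exponent $s-\lceil s\rceil+1$. The set $\mathcal H$ is convex.

A *parameter* is any function $\psi:\mathcal H\times\mathcal C\to\mathbb R$. It need not be continuous and it may depend on $n$. Its minimax error is
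$$\mathcal E_n(\psi)=\inf_{\hat\psi}\ \sup_{\mu\in\mathcal H,\,R\in\mathcal C}\mathbb E|\hat\psi-\psi(\mu,R)|.$$
We write $\mathcal E_n(\psi,R)$ for the same quantity when $R$ is fixed and known, so $\mathcal E_n(\psi,R)\le\mathcal E_n(\psi)$.

Throughout, $n\ge10$. Positive constants $c,C$ may change from line to line. They depend only on $g,h,s,L,k,\mathcal C$ and, where relevant, on the anchor $m$ and the constant $K$ of Section 3.

### 2.1 Issue 1: Extrapolation

The parameter $\psi_0$ gives weight to regions that $P_R$ rarely visits. A routine two-point calculation gives the following benchmark.

**Lemma 1.** *If $r>0$, then for every $s>0$, $\ \mathcal E_n(\psi_0)\ge c(\log n)^{-C}n^{-(1-r)}$.*

So once $r>1/2$, no Hölder condition makes $\psi_0$ estimable at rate $n^{-1/2}$. To do better we must change the parameter.

### 2.2 Issue 2: The Choice of Parameter

We call $\psi$ *calibrated* if $\psi(\mu,R)=\psi_0(\mu)$ whenever $\mu$ has the form (1). The common value is then $\mathbb E|\beta(Z)|^2$. The *correlation bias* of $\psi$ is
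$${\rm cb}(\psi)=\sup_{\mu\in\mathcal H}\ \sup_{R,R'\in\mathcal C}|\psi(\mu,R)-\psi(\mu,R')|,$$
and $\psi$ is *correlation-free* if ${\rm cb}(\psi)=0$.

Suppose $0\in\mathcal C$ and $\psi$ is correlation-free. Then calibration says only that $\psi$ equals LOCO when $X$ and $Z$ are independent and (1) holds. Requiring this for every $\mu$ would force $\psi=\psi_0$. Our object of study is
$$\mathcal E_n^*(b)=\inf\{\mathcal E_n(\psi):\ \psi\text{ calibrated},\ {\rm cb}(\psi)\le b\},\qquad 0\le b\le1 .$$

Let
$$q_R(x,z)=w^T\Sigma_R^{-1}w=|z|^2+(x-Rz)^T(I-RR^T)^{-1}(x-Rz)$$
and $\bar q=\max_{R\in\mathcal C}q_R$. Note that $q_R(w)\ge|w|^2/2$. Define
$$\Lambda=\max_{|z|=1}\ \min_x\ \bar q(x,z). \tag{2}$$
For each $z$, the minimum picks the $x$ that is best covered by all the designs at once. The maximum picks the direction in which this common coverage is worst.

**Lemma 2.** *We always have $1\le\Lambda\le1/(1-r^2)$. Moreover:*

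*(a) If $\mathcal C=-\mathcal C$, then $\Lambda=1/(1-r^2)$.*

*(b) If $g=h=1$ and $\mathcal C=[\rho_1,\rho_2]$, then $1/\Lambda=\cos^2\{(\arcsin\rho_2-\arcsin\rho_1)/2\}$.*

*(c) If $\mathcal C=\{tR_0:0\le t\le1\}$, then $\Lambda=2/(1+\sqrt{1-r^2})<2$.*

## 3 Inference

### 3.1 A Lower Bound for All Parameters

**Theorem 3.** *Let $s>0$. Let $\psi$ be calibrated with ${\rm cb}(\psi)\le b\le1$, and put $\mathcal E=\sup_{R\in\mathcal C}\mathcal E_n(\psi,R)$. Then $\mathcal E\ge cn^{-1/2}$. If $\Lambda\ge2$, then*
$$\mathcal E\ge c(\log n)^{-C}\,n^{-1/2}\max(b,n^{-1/\Lambda})^{1-\Lambda/2}.$$
*If $\Lambda\ge2$ and $b=0$, then also $\mathcal E\ge c\sqrt{\log n/n}$.*

The bound holds even if the statistician is told $R$. The difficulty in proving it is that the values of $\psi$ are unknown outside model (1). We therefore join two members of (1) by a chain of at most $g+1$ steps that passes outside the model. Each step is nearly invisible under one of the designs. Between steps we switch designs, which changes $\psi$ by at most $b$. Calibration fixes the total change, so one of the nearly invisible steps must carry a large share of it.

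### 3.2 The Parameter $\psi_*$

An *anchor* is a smooth map $m:\mathbb R^h\to\mathbb R^g$, with derivatives of polynomial growth, such that
$$\bar q(m(z),z)\le\Lambda(|z|^2+h)\quad\text{for all }z. \tag{3}$$
In the three cases of Lemma 2 the anchor can be taken linear. For instance, $m=0$ works in case (a), and $m(z)=\tan(\tfrac12\arcsin r)\,z$ works for $\mathcal C=[0,r]$. Around the anchor we place the window
$$\gamma_z=N\big(m(z),\tau(z)^2I\big),\qquad \tau(z)^2=\frac{1-r^2}{2(1+|z|^2)} .$$
Let $\Pi_z$ be the $L^2(\gamma_z)$ projection of $\mu(\cdot,z)$ onto polynomials in $x$ of degree at most $k$. Define
$$\psi_*=\int\Big\{{\rm Var}[\Pi_z(X)]+\int\big(\mu(x,z)-\Pi_z(x)\big)^2\,d\gamma_z(x)\Big\}\,p(z)\,dz, \tag{4}$$
where the variance is under the marginal law of $X$. The first term is the decorrelated importance of a polynomial fitted where every design has data. The second term records what that polynomial misses. If $\gamma_z$ is replaced by the law of $X$, then (4) becomes $\psi_0$.

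**Lemma 4.** *An anchor exists. Fix one, let $\mu\in\mathcal H$, and let $(X,Z)$ have any density for which (4) is finite. Then:*

*(a) $\psi_*$ depends only on $\mu$, $p(x)$ and $p(z)$.*

*(b) $\psi_*=\psi_0$ if $\mu(\cdot,z)$ is a polynomial of degree at most $k$ for each $z$.*

*(c) $\psi_*=0$ if and only if $\mu(\cdot,Z)$ is almost surely a constant function.*

In particular, $\psi_*$ is calibrated and correlation-free. It equals VW's parameters $\psi_2,\psi_3,\psi_4$ under their respective models, including the versions with polynomial bases of degree at most $k$.

### 3.3 Estimating $\psi_*$

The upper bound needs neither Gaussian covariates nor known marginals. We assume only that, for some $K$,
$$p(x,z)\ge K^{-1}e^{-\bar q(x,z)/2},\quad p(z)\le Ke^{-|z|^2/2},\quad \mathbb E|X|^{4k}\le K,\quad {\rm Var}[Y\mid X,Z]\le K. \tag{5}$$
For large $K$ this includes every $P_R$ with $R\in\mathcal C$. The density need not be smooth, and we do not estimate it.

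**Theorem 5.** *Let $s>d/2$. Uniformly over $\mu\in\mathcal H$ and distributions satisfying (5), the estimator below satisfies*
$$\mathbb E|\hat\psi_*-\psi_*|\le\begin{cases}Cn^{-1/2},&\Lambda<2,\\ C(\log n)^Cn^{-1/\Lambda},&\Lambda\ge2.\end{cases}$$

Since $1/\Lambda\ge1-r^2$, this beats the bound of Lemma 1 by a power of $n$ whenever $r>1/2$.

We work in the coordinates $u=(t,z)$, where $x=m(z)+\tau(z)t$, and write $F(t,z)=\mu(x,z)$. Let $\varphi$ be the $N(0,I_g)$ density. Let the vector $H(t)$ be an $L^2(\varphi)$ orthonormal basis of the polynomials of degree at most $k$. Set
$$\theta_G(z)=\int G(t,z)H(t)\varphi(t)\,dt,\qquad \Omega(z)={\rm Var}\Big[H\Big(\frac{X-m(z)}{\tau(z)}\Big)\Big],$$
$$\Gamma_z(G,G')=\int G(t,z)G'(t,z)\varphi(t)\,dt+\theta_G(z)^T(\Omega(z)-I)\,\theta_{G'}(z).$$
Since $\Pi_z(x)=\theta_F(z)^TH(t)$, we have $\psi_*=\int\Gamma_z(F,F)p(z)dz$. The local sample size at $u$ is at least a constant times
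$$N(u)=n\,\tau(z)^g\exp\{-(|t|^2+\Lambda|z|^2)/2\}.$$

Fix a set of interior points of $[0,1]^d$ on which interpolation by polynomials of degree less than $s$ is uniquely solvable. Surround them by disjoint small cubes, which we call *nodes*. By continuity, if the nodes are small enough, every choice of one point per node has uniformly bounded Lagrange polynomials on $[0,1]^d$. Let $M=\lceil\log n\rceil$ and let $C_1$ be a large constant. The estimator is computed as follows.

1. Split the data into four parts of size $\lfloor n/4\rfloor$.
2. Tile $u$-space by cubes of side $M^{-1/2}$. Discard a cube unless $N\ge C_1M^{1+d/2}$ throughout it. Cut each remaining cube into as many equal cubic cells as possible, subject to (cell volume) $\times$ (minimum of $N$ on the cube) $\ge C_1M$. Copy the nodes into each cell by scaling.
3. Using part 1, consider each cell in which every node holds at least $M$ observations. For $i=1,\dots,M$, interpolate the responses at the $i$th observation of each node. Let $\hat F_1$ on that cell be the average of the $M$ interpolants. Put $\hat F_1=0$ everywhere else. Compute $\hat F_2$ from part 2 in the same way.
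4. Let $\hat\Gamma_z$ be $\Gamma_z$ with $\Omega(z)$ replaced by the sample covariance from part 3. Let $\hat\psi_*$ be the average of $\hat\Gamma_{Z_i}(\hat F_1,\hat F_2)$ over part 4.

### 3.4 Allowing Some Correlation Bias

We can trade correlation bias for precision by letting the window follow $\mathbb E[X\mid Z=z]$ when $|z|$ is large. This attains the lower bound for every $b$.

**Theorem 6.** *Let $s>d/2$ and $0\le b\le1$. If $\Lambda<2$, then $cn^{-1/2}\le\mathcal E^*_n(b)\le Cn^{-1/2}$. If $\Lambda\ge2$, then*
$$c(\log n)^{-C}\ \le\ \frac{\mathcal E_n^*(b)}{n^{-1/2}\max(b,n^{-1/\Lambda})^{1-\Lambda/2}}\ \le\ C(\log n)^C .$$
*Also, $\mathcal E_n^*(0)=O(n^{-1/2})$ if and only if $\Lambda<2$.*

### 3.5 Confidence Intervals

**Corollary 7.** *Fix $0<\alpha<1/4$. Replace minimax error by the smallest worst-case expected length of an interval with uniform coverage $1-\alpha$. Then Lemma 1 and Theorems 3 and 6 remain true, with constants that also depend on $\alpha$.*

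## 4 Examples

**Example 1.** Let $g=h=1$ and $s>1$. Table 1 compares Lemma 1 with Theorem 6. Prior knowledge of the sign of the correlation does not improve the bound for $\psi_0$, but it restores the parametric rate for $\psi_*$.

| Range $\mathcal C$ | $\Lambda$ | Lower bound for $\psi_0$ | Best rate $\mathcal E_n^*(0)$ |
|---|---|---|---|
| $[-0.7,\,0.7]$ | 1.96 | $n^{-0.3}$ | $n^{-1/2}$ |
| $[-0.9,\,0.9]$ | 5.26 | $n^{-0.1}$ | $n^{-0.19}$ |
| $[0,\,0.99]$ | 1.75 | $n^{-0.01}$ | $n^{-1/2}$ |
| $[-0.6,\,0.8]$ | 2 | $n^{-0.2}$ | $n^{-1/2}$, with an unavoidable logarithmic factor |

**Table 1: Summary of Rates, up to Logarithmic Factors.**

**Example 2.** After standardization, VW's Examples 2 and 5 have Gaussian covariates with $r\approx0.93$, and their Example 3 has $r\approx0.89$. The regression functions are polynomials of degree at most three, so $\psi_*=\psi_0$ when $k=3$. Let $\mathcal C$ be the segment from independence to the simulated design. Then $\Lambda\approx1.46$ and $1.38$ respectively, so $\psi_*$ is estimable at rate $n^{-1/2}$ over all of $\mathcal H$ when $s>d/2$. For $\psi_0$, the minimax exponents over the same class are at most about $0.07$ and $0.11$.

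## 5 Other Issues

### 5.1 Other Parameters

Theorem 3 applies directly to several known measures. For $s>1$, the gradient parameter $\iint|\nabla_x\mu|^2p(x)p(z)\,dx\,dz$ of Verdinelli and Wasserman (2023) is calibrated and correlation-free. For scalar $X$, their normalized LOCO, $\psi_L/\mathbb E\,{\rm Var}[X\mid Z]$, is calibrated under Gaussian designs. It therefore obeys the tradeoff between error and correlation bias.

### 5.2 Weaker Calibration

One might ask only for agreement with the squared coefficient in a linear model. The rate $n^{-1/2}$ is then available at every correlation. However, the error must grow exponentially in the variance inflation factor.

**Theorem 8.** *Let $g=h=1$. Suppose $\psi$ depends only on $\mu$, and $\psi(\mu)=\beta^2$ whenever $\mu(x,z)=\beta x$ is in $\mathcal H$. Then there is $c_\psi>0$ such that, with $\psi$ fixed as $n$ grows,*
$$\liminf_{n\to\infty}\sqrt n\,\mathcal E_n(\psi,\rho)\ge c_\psi\exp\{c_\psi/(1-\rho^2)\}\quad\text{for all }|\rho|<1 .$$
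*Conversely, one such $\psi$ equals $\psi_0$ on the model $\beta x+\gamma xz+f(z)$ and has $\sqrt n\,\mathcal E_n(\psi,\rho)\le C\exp\{1/(1-\rho^2)\}$, with $C$ free of $\rho$.*

## 6 Conclusion

With strongly correlated Gaussian covariates, part of the difficulty of estimating $\psi_0$ comes from its definition, and $\psi_*$ removes that part. What remains is governed by $\Lambda$ and is shared by every calibrated, correlation-free parameter.

The gain has costs. The range $\mathcal C$ must be chosen in advance, and outside the polynomial models $\psi_*$ and $\psi_0$ are different quantities. Our estimator is built to establish a rate. It uses the constants of the model, and we make no claim about its efficiency or its behavior in small samples. We have not determined the exact logarithmic factors when $\Lambda\ge2$, or the best rate when $s\le d/2$.

## 7 Appendix

We fix a smooth function $B:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and is not identically zero. The symbol $\omega(\cdot)$ stands for a bound of the form $C(1+|\cdot|)^C$ and may change from line to line. Constants never depend on the scale $\ell$ used below.

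### 7.1 Two Lemmas

**Lemma 9.** *For any parameter $\psi$, any $R$ and any $\mu,\mu'\in\mathcal H$,*
$$|\psi(\mu,R)-\psi(\mu',R)|\le4\,\mathcal E_n(\psi,R)\,\big(1+\sqrt n\,\|\mu-\mu'\|_R\big).$$

**Proof.** First let $\|\mu-\mu'\|_R\le n^{-1/2}$. The two laws of the sample have Kullback–Leibler divergence $n\|\mu-\mu'\|_R^2/2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So the two risks of any estimator add up to at least half the gap in $\psi$, and the gap is at most $4\mathcal E_n(\psi,R)$. In general, cut the segment from $\mu$ to $\mu'$, which lies in $\mathcal H$, into $\lceil\sqrt n\|\mu-\mu'\|_R\rceil$ equal pieces. $\Box$

**Lemma 10.** *There exist $w^*=(x^*,e)$ with $|e|=1$, matrices $R_1,\dots,R_J\in\mathcal C$ with $J\le g+1$, and positive weights $\lambda_j$ summing to one, such that*
$$q_{R_j}(w^*)=\Lambda\ \text{ for all }j,\qquad \sum_j\lambda_j\Sigma_{R_j}^{-1}w^*=(0,\Lambda e).$$

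**Proof.** The function $z\mapsto\min_x\bar q(x,z)$ is finite and convex, hence continuous. Let $e$ and $x^*$ attain the maximum and minimum in (2).

For a maximum of smooth convex functions over a compact index set, with values and gradients jointly continuous, the subdifferential is the convex hull of the active gradients (Hiriart-Urruty and Lemaréchal, 1993, Section VI.4.4). So zero is a convex combination of vectors $\nabla_xq_R(w^*)$ with $q_R(w^*)=\Lambda$. By Carathéodory's theorem, $g+1$ of them suffice.

Put $S=\sum_j\lambda_j\Sigma_{R_j}^{-1}$. Then $Sw^*=(0,v)$ for some $v$, and $v^Te=w^{*T}Sw^*=\Lambda$. For every $w=(x,z)$,
$$\bar q(w)\ge w^TSw\ge2w^TSw^*-w^{*T}Sw^*=2v^Tz-\Lambda .$$
Minimizing over $x$ and maximizing over unit $z$ gives $|v|\le\Lambda$. Together with $v^Te=\Lambda$, this forces $v=\Lambda e$. $\Box$

### 7.2 Proofs

**Proof of Lemma 1.** Choose $R\in\mathcal C$ and unit vectors $e_x,e_z$ with $Re_z=re_x$ and $R^Te_x=re_z$. Then $v=(e_x,-e_z)/\sqrt2$ is a unit eigenvector of $\Sigma_R$ with eigenvalue $1-r$. For $\ell\ge3$ let
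$$\mu(w)=\beta e_x^Tx,\qquad D(w)=c\,\ell^{-\lceil s\rceil}B(\ell^2|w-\ell v|^2).$$
For small fixed $\beta,c>0$, both $\mu$ and $\mu+D$ lie in $\mathcal H$. On the support of $D$ we have $e_x^Tx\ge1$, $\ p(x)p(z)\ge ce^{-\ell^2/2}$ and $p_R\le Ce^{-\ell^2/(2-2r)}$. Hence
$$\psi_0(\mu+D)-\psi_0(\mu)\ge2\beta\iint e_x^Tx\,D(x,z)\,p(x)p(z)\,dx\,dz\ge c\ell^{-C}e^{-\ell^2/2},$$
while $\|D\|_R^2\le Ce^{-\ell^2/(2-2r)}$. Take $\ell^2=9+2(1-r)\log n$ and apply Lemma 9. $\Box$

**Proof of Lemma 2.** The general bounds follow from $q_R\ge|z|^2$ and $q_R(0,z)=z^T(I-R^TR)^{-1}z$.

(a) Since $q_{-R}(x,z)=q_R(-x,z)$, the convex function $\bar q(\cdot,z)$ is even. So it is minimized at $x=0$.

(b) By symmetry take $z=1$. Let $a_i=\arcsin\rho_i$ and $\delta=(a_2-a_1)/2$. For $T\ge0$, the inequality $q_\rho(x,1)\le1+T^2$ is equivalent to
$$|x-\rho|-T\sqrt{1-\rho^2}\le0 .$$
If this holds at both endpoints, then $T\ge(\rho_2-\rho_1)/(\cos a_1+\cos a_2)=\tan\delta$. For $T=\tan\delta$ and $x=\sin\{(a_1+a_2)/2\}/\cos\delta$, it holds with equality at both endpoints. The left side is convex in $\rho$, so it then holds on the whole interval. Thus $\Lambda=1+\tan^2\delta$.

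(c) Rotate $x$ and $z$ so that $R_0$ is diagonal with entries $r_i\ge0$. Then $q_{tR_0}$ is a sum of two-variable forms in the pairs $(x_i,z_i)$ and squares of the unpaired coordinates. For the upper bound, take $x_i=\tan(\frac12\arcsin r_i)z_i$, set the unpaired $x_i$ to zero, and apply (b) to each interval $[0,r_i]$. For the lower bound, take $z$ to be a coordinate vector with $r_i=r$, drop the other terms, and apply (b). $\Box$

**Proof of Theorem 3.** Lemma 9, applied to the functions $0$ and $\beta x_1$ for a small fixed $\beta>0$, gives $\beta^2\le4\mathcal E(1+\beta\sqrt n)$. This proves the first claim. From now on $\Lambda\ge2$.

*Step 1: the chain.* Take the objects of Lemma 10 and put $v_j=\Sigma_{R_j}^{-1}w^*-(0,\Lambda e)$, so that $\sum_j\lambda_jv_j=0$. Then
$$\max_jv_j^Tw\ge\lambda_1|v_1^Tw|\quad\text{for all }w. \tag{6}$$
This is clear if $v_1^Tw\ge0$, and otherwise it follows from $\lambda_1|v_1^Tw|=\sum_{j>1}\lambda_jv_j^Tw$. The $x$-block of $v_1$ is $a=(I-R_1R_1^T)^{-1}(x^*-R_1e)$. It is nonzero because $q_{R_1}(w^*)=\Lambda>1$.

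Complete $e$ to an orthonormal basis $e,e_2,\dots,e_h$. For $\ell\ge1$ let $A=c_0\ell^{-\lceil s\rceil}$ and
$$B_\ell(z)=B\big(\ell(e^Tz-\ell)\big)\prod_{i\ge2}B(e_i^Tz),\qquad D(w)=A\,(v_1^Tw)B_\ell(z),\qquad \chi_j(w)=\frac{\exp(\ell v_j^Tw)}{\sum_i\exp(\ell v_i^Tw)} .$$
Define
$$\mu^{(j)}(w)=\beta a^Tx+(\chi_1+\dots+\chi_j)(w)\,D(w),\qquad j=0,\dots,J.$$
Derivatives of order $i$ of $\chi_j$ and $B_\ell$ are bounded by $C\ell^i$. So for small fixed $\beta,c_0>0$, every $\mu^{(j)}$ lies in $\mathcal H$.

*Step 2: the endpoints.* Since $\sum_j\chi_j=1$, both $\mu^{(0)}$ and $\mu^{(J)}$ have the form (1). Their slopes are $\beta a$ and $(\beta+AB_\ell(z))a$. Also $\mathbb EB_\ell(Z)\ge c\ell^{-1}\exp(-\ell^2/2)$. By calibration,
$$\psi(\mu^{(J)},R_J)-\psi(\mu^{(0)},R_1)\ge2\beta|a|^2A\,\mathbb EB_\ell(Z)\ge\Delta(\ell),$$
where $\Delta(\ell)=c_1A\ell^{-1}\exp(-\ell^2/2)$ for a fixed $c_1>0$.

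*Step 3: step $j$ is small under design $j$.* Expanding the quadratic form gives
$$q_{R_j}(w)=q_{R_j}(w-\ell w^*)+2\ell v_j^Tw+2\ell\Lambda e^Tz-\Lambda\ell^2 .$$
On the support of $D$ we have $e^Tz\ge\ell$. Therefore, on that set,
$$p_{R_j}(w)\le C\exp\{-\Lambda\ell^2/2-\ell v_j^Tw-|x-\ell x^*|^2/4\}.$$
By $\chi_j^2\le\chi_j$ and (6), we have $\chi_j^2\exp(-\ell v_j^Tw)\le\exp(-\lambda_1\ell|v_1^Tw|)$. Hence
$$\|\chi_jD\|_{R_j}^2\le CA^2\exp(-\Lambda\ell^2/2)\int B_\ell(z)^2\int(v_1^Tw)^2\exp\{-\lambda_1\ell|v_1^Tw|-|x-\ell x^*|^2/4\}\,dx\,dz .$$
In the inner integral, the direction $a$ contributes at most $C\ell^{-3}$. The directions orthogonal to $a$ contribute a constant, through the Gaussian factor. The support of $B_\ell$ has volume at most $1/\ell$. So
$$\|\chi_jD\|_{R_j}\le CA\ell^{-2}\exp(-\Lambda\ell^2/4)\le C\Delta(\ell)\,\ell^{-1}\exp\{-(\Lambda-2)\ell^2/4\}.$$

*Step 4: summing along the chain.* The difference in Step 2 equals
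$$\sum_{j=1}^J\big[\psi(\mu^{(j)},R_j)-\psi(\mu^{(j-1)},R_j)\big]+\sum_{j=1}^{J-1}\big[\psi(\mu^{(j)},R_{j+1})-\psi(\mu^{(j)},R_j)\big].$$
The second sum is at most $gb$. Applying Lemma 9 and Step 3 to the first sum,
$$\Delta(\ell)\le gb+C\mathcal E\Big(1+\sqrt n\,\Delta(\ell)\,\ell^{-1}\exp\{-(\Lambda-2)\ell^2/4\}\Big).$$
So whenever $\Delta(\ell)\ge2gb$,
$$\mathcal E\ge c\min\Big\{\Delta(\ell),\ n^{-1/2}\ell\exp\{(\Lambda-2)\ell^2/4\}\Big\}. \tag{7}$$

Let $b_n=\max(b,n^{-1/\Lambda})$. If $2gb_n>\Delta(1)$, the second claim follows from the first. Otherwise choose $\ell\ge1$ with $\Delta(\ell)=2gb_n$. Then $\ell^2\le C\log n$ and $\exp(\ell^2/2)\ge c(\log n)^{-C}/b_n$. Since $b_n\ge n^{-1/2}b_n^{1-\Lambda/2}$, inequality (7) gives the second claim. For the third, take $\ell^2=\frac12\log n$ in (7). $\Box$

**Proof of Lemma 4.** The function $\bar q$ is strictly convex and at least $|w|^2/2$. So $m_0(z)=\arg\min_x\bar q(x,z)$ is unique and continuous. By homogeneity $\bar q(m_0(z),z)\le\Lambda|z|^2$, and thus $|m_0(z)|\le C|z|$. Let $m(z)=\mathbb E\,m_0(z+\zeta)$ with $\zeta\sim N(0,I_h)$. This map is smooth, and each derivative grows at most linearly. Jensen's inequality gives
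$$\bar q(m(z),z)\le\mathbb E\,\bar q(m_0(z+\zeta),z+\zeta)\le\Lambda(|z|^2+h).$$

Part (a) is immediate from (4). In (b), $\Pi_z=\mu(\cdot,z)$. For (c), the first term in braces in (4) vanishes exactly when $\Pi_z$ is constant, because $X$ has a density. The second vanishes exactly when $\mu(\cdot,z)=\Pi_z$, because $\mu$ is continuous and $\gamma_z$ has full support. $\Box$

**Proof of Theorem 5.** We prove a slightly more general bound, which is needed for Theorem 6. Let $y(u)=\exp(-|u|^2/2)$. For $\ell\in[0,\infty]$, run the estimator with
$$N(u)=n\,\tau(z)^g\,y(u)\exp\{-(\Lambda-1)\min(|z|,\ell)^2/2\}. \tag{8}$$
The estimator of Section 3.3 has $\ell=\infty$. Consider the condition
$$\text{the covariate density in the coordinates }u\text{ is at least }cN(u)/n\text{ on }\{|u|^2\le2\log n\}. \tag{9}$$
Steps 2 to 5 use only (9), the last three conditions in (5), and polynomial bounds on $m$ and its derivatives.

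*Step 1: (9) holds for $\ell=\infty$.* Suppose $|x|\le C(1+|z|)$. The choice of $\tau$ gives
$$q_R(x+\tau(z)t,z)\le q_R(x,z)+C|t|+|t|^2/2\le q_R(x,z)+|t|^2+C. \tag{10}$$
By (3) this applies to $x=m(z)$. The Jacobian of the change of coordinates is $\tau(z)^g$. So (3) and (5) give (9).

*Step 2: the cells.* We have $N\le ny$, and $\log N$ has local Lipschitz constant at most $C(1+|u|)$. Thus all retained cubes lie in the ball in (9), and $N$ varies by a bounded factor on any cube meeting that ball. It follows that $N\le CM^{1+d/2}$ on discarded cubes. It also follows that the cell $I$ containing $u$ has volume $|I|\le CM/N(u)$.

By (9), each node has expected count at least $8M$ if $C_1$ is large enough. By Chernoff's bound, it holds fewer than $M$ observations with probability at most $\exp(-M)\le1/n$.

*Step 3: the fits.* Let $\hat F$ be either fit. Write $\hat F=\bar F+\xi$, where $\bar F$ is its mean given the covariates. By the chain rule, $F$ has $C^s$ norm at most $\omega(u)$ near $u$. Interpolation reproduces Taylor polynomials of degree less than $s$ and has bounded weights. So $|\bar F-F|\le\omega|I|^{s/d}$ on each cell with enough observations, and $|\bar F|\le\omega$ everywhere. By Step 2,
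$$\mathbb E|\bar F(u)-F(u)|\le\omega(u)\Big[\min\{1,M^{1+d/2}/N(u)\}^{s/d}+1/n\Big].$$
Given the covariates, $\xi$ is centered, independent across cells, and has pointwise variance at most $C/M$. It vanishes on discarded cubes. In particular $\mathbb E\hat F(u)^2\le\omega(u)$.

*Step 4: reduction to two integrals.* We have
$$|\Gamma_z(G,G')|\le\omega(z)\,\|G(\cdot,z)\|_{L^2(\varphi)}\|G'(\cdot,z)\|_{L^2(\varphi)}.$$
The moment condition on $X$ gives $\mathbb E\|\hat\Omega(z)-\Omega(z)\|\le\omega(z)n^{-1/2}$. The four parts are independent, and $\mathbb E\,\omega(Z)\le C$. So replacing $\hat\Omega$ by $\Omega$ costs at most $Cn^{-1/2}$ in expected error. Also $\mathbb E\,\Gamma_Z(\hat F_1,\hat F_2)^2\le C$, so replacing the average over part 4 by an integral costs the same.

By bilinearity and symmetry, the remaining error is
$$\int\Gamma_z(\hat F_1,\hat F_2)p(z)dz-\psi_*=\int\kappa_{\hat F_2}(\hat F_1-F)\,du+\int\kappa_F(\hat F_2-F)\,du,$$
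where
$$\kappa_G(u)=p(z)\varphi(t)\{G(u)+H(t)^T(\Omega(z)-I)\theta_G(z)\}.$$
In each term the weight $\kappa$ is independent of the fit it multiplies, and $\mathbb E\kappa(u)^2\le\omega y^2$. Cross terms between cells have mean zero. So by Cauchy–Schwarz within cells,
$$\mathbb E\Big(\int\kappa\xi\Big)^2\le\sum_I|I|\int_I\mathbb E\kappa^2\,\mathbb E\xi^2\le\int\omega y^2\min(1,1/N).$$
Combining this with Step 3,
$$\mathbb E|\hat\psi_*-\psi_*|\le Cn^{-1/2}+\int\omega y\min\{1,M^{1+d/2}/N\}^{s/d}+\Big(\int\omega y^2\min(1,1/N)\Big)^{1/2}. \tag{11}$$
The bound $\mathbb E\hat F^2\le\omega$ did not use (9). So even when (9) fails, the expected error is at most $C$.

*Step 5: evaluating the integrals.* By (8), $N\ge ny^\Lambda/\omega$.

Suppose $\Lambda<2$, and choose $\nu$ with $1/2<\nu<\min(s/d,1/\Lambda)$. The first integral in (11) is at most $(M^{1+d/2}/n)^\nu\int\omega y^{1-\nu\Lambda}\le Cn^{-1/2}$. The second is at most $n^{-1}\int\omega y^{2-\Lambda}\le C/n$. This proves the first case.

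Suppose $\Lambda\ge2$. Then $\min(1,N^{-1/2})\le N^{-1/\Lambda}\le\omega n^{-1/\Lambda}/y$. Directly from (8), we also have $yN^{-1/2}\le\omega n^{-1/2}\exp\{(\Lambda-2)\ell^2/4\}$ for finite $\ell$. Thus
$$y\min(1,N^{-1/2})\le\omega\min(y,\varepsilon),\qquad \varepsilon=\min\big\{n^{-1/\Lambda},\ n^{-1/2}\exp\{(\Lambda-2)\ell^2/4\}\big\},$$
where $\varepsilon=n^{-1/\Lambda}$ if $\ell=\infty$. Note that $\varepsilon\ge n^{-1/2}$. Since $s/d>1/2$, the first integrand in (11) is at most $M^C\omega\min(y,\varepsilon)$. The second is at most $\omega\min(y,\varepsilon)^2$. Bound the minimum by $\varepsilon$ on $\{|u|^2\le2\log n\}$ and by $y$ outside. This gives
$$\mathbb E|\hat\psi_*-\psi_*|\le C(\log n)^C\varepsilon . \tag{12}$$
Taking $\ell=\infty$ proves the second case. $\Box$

**Proof of Theorem 6.** The lower bounds are in Theorem 3. Lemma 4 and Theorem 5 give the upper bounds when $\Lambda<2$ or $b\le n^{-1/\Lambda}$. Together these also prove the last sentence of the theorem. Now let $\Lambda\ge2$ and $b>n^{-1/\Lambda}$.

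Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For $\ell\ge0$ put
$$m_R(z)=Rz+\chi(|z|^2-\ell^2)\,(m(z)-Rz).$$
This map grows at most linearly and its derivatives are bounded by $\omega$, uniformly in $\ell$ and $R$. Let $\psi(\mu,R)$ be (4) with $m_R$ in place of $m$. It is calibrated, by the argument for Lemma 4(b).

The term in braces in (4) is at most $\omega(z)$, and it does not depend on $R$ when $|z|\le\ell$. So ${\rm cb}(\psi)\le C_2(1+\ell)^{C_2}\exp(-\ell^2/2)$ for some $C_2\ge1$. Choose $\ell$ to make this bound equal to $b$. Then $\ell^2\le C\log n$ and $\exp(\ell^2/2)\le C(\log n)^C/b$. By (3) and the formula for $q_R$,
$$q_R(m_R(z),z)\le|z|^2+(\Lambda-1)\min(|z|,\ell)^2+C. \tag{13}$$

Split the data into five parts instead of four. Let $\hat R$ be a point of $\mathcal C$ nearest to the mean of $XZ^T$ over the fifth part. Then $\delta=\|\hat R-R\|_{\rm op}$ satisfies $\mathbb E\delta^2\le C/n$, and $|m_{\hat R}(z)-m_R(z)|\le\delta|z|$. Since $s>d/2\ge1$, replacing $m_R$ by $m_{\hat R}$ changes $F$ and $\Omega$ by at most $\delta\omega$. Hence $|\psi(\mu,\hat R)-\psi(\mu,R)|\le C\delta$.

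Given $\hat R$, run the estimator on the other four parts, using $m_{\hat R}$ and (8). If $\delta\le n^{-1/4}$ and $|z|^2\le2\log n$, then
$$q_R(m_{\hat R}(z),z)\le q_R(m_R(z),z)+C\delta(1+|z|^2)\le q_R(m_R(z),z)+C .$$
So (10) and (13) give (9), and (12) bounds the conditional error for $\psi(\mu,\hat R)$. The event $\delta>n^{-1/4}$ has probability at most $Cn^{-1/2}$, and on it the conditional error is at most $C$. The total expected error is therefore at most
$$C(\log n)^Cn^{-1/2}\exp\{(\Lambda-2)\ell^2/4\}\le C(\log n)^Cn^{-1/2}b^{1-\Lambda/2}.\qquad\Box$$

**Proof of Corollary 7.** Suppose two laws of the sample are within total variation $1/2$. Under either law, a valid interval contains both parameter values with probability at least $1/2-2\alpha$. So Lemma 9 holds with $4\mathcal E_n(\psi,R)$ replaced by the worst-case expected length divided by $1/2-2\alpha$. The lower bounds use the data only through that lemma. For the upper bounds, if an estimator has expected error at most $\varepsilon$ uniformly, then $\hat\psi\pm\varepsilon/\alpha$ is valid by Markov's inequality. $\Box$

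**Proof of Theorem 8.** Let $V=1/(1-\rho^2)$ and let $\sigma(\rho)$ be the limit inferior in the theorem. When $\sigma(\rho)<\infty$, passing to the limit in Lemma 9 gives
$$|\psi(\mu)-\psi(\mu')|\le4\sigma(\rho)\|\mu-\mu'\|_\rho . \tag{14}$$
We may assume $\sigma(\rho_0)<\infty$ for some $\rho_0$, since otherwise there is nothing to prove.

Fix $\beta>0$ with $2\beta x\in\mathcal H$. The lines $x=\pm z$ have measure zero. So there is a smooth $\chi:\mathbb R^2\to[0,1]$, with compact support disjoint from both lines, such that $4\sigma(\rho_0)\|x(1-\chi)\|_{\rho_0}\le\beta$. For small $a>0$, both $\mu_1=\beta x+ax\chi$ and $\mu_2=(\beta+a)x$ lie in $\mathcal H$.

We have $\psi(\mu_2)-\psi(\beta x)\ge2a\beta$, and (14) at $\rho_0$ gives $|\psi(\mu_2)-\psi(\mu_1)|\le a\beta$. Hence $\psi(\mu_1)-\psi(\beta x)\ge a\beta$. Now (14) at $\rho$ gives $\sigma(\rho)\ge\beta/(4\|x\chi\|_\rho)$. On the support of $\chi$ we have $|x\pm z|\ge\eta$ for some $\eta>0$, and so
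$$q_\rho=\frac{(x+z)^2}{2(1+\rho)}+\frac{(x-z)^2}{2(1-\rho)}\ge\eta^2V .$$
Thus $\|x\chi\|_\rho^2\le C_\psi\sqrt V\exp(-\eta^2V/2)$, which proves the lower bound.

For the converse, let $\psi(\mu)=T_1^2+T_2^2$, where
$$T_1=\frac34\iint_{[-1,1]^2}x\,\mu\,dx\,dz,\qquad T_2=\frac94\iint_{[-1,1]^2}xz\,\mu\,dx\,dz .$$
If $\mu=\beta x+\gamma xz+f(z)$, then $T_1=\beta$ and $T_2=\gamma$, so $\psi=\psi_0$. On the square, $q_\rho\le4V$ and hence $1/p_\rho\le2\pi\exp(2V)$. Weighting the observations in the square by $1/p_\rho$ therefore gives unbiased estimators of $T_1$ and $T_2$ with variance at most $C\exp(2V)/n$. Both targets are bounded over $\mathcal H$. Truncating the estimators to that range and adding their squares gives expected error at most $C\exp(V)/\sqrt n$. $\Box$
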